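# Order-Preserving Image Processing: Variational Problems, Curved Edges, and Sharp Limits on Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately Gaussian white noise of level $\varepsilon\le 1$ can be removed from an image with one curved edge by a method that obeys the comparison principle: brighter data never give a darker result. No linearity, locality, invariance, or convexity is assumed. If the method also minimizes a functional $\|f-g\|_{L_2}^2+J(g)$, or is a posterior mean, then its mean squared error is at least $c\varepsilon^{8/7}$ on some image of a disc with two unknown gray values. Without this variational hypothesis, the bound is $c\varepsilon^{4/3}$ for such discs and $c\varepsilon^{8/7}$ for discs with an unknown Lipschitz radial profile.

When the pixels are fine enough that sampling error does not dominate, all three bounds are attained without logarithmic factors, uniformly over closed $C^2$ edges with a tubular neighborhood of fixed width. Total variation minimization, applied to block averages, attains the exponent $8/7$, and a max–min filter attains $4/3$. Without the comparison principle, the errors on the two families of discs fall to $O(\varepsilon^2\log(2/\varepsilon))$ and $O(\varepsilon^{4/3})$.

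## 1. Introduction

We have three aims, all arising from the following approach to noise removal. Given data $f$ on the square $I=[0,1]^2$, one takes as the restored image $T(f)$ a minimizer over $g$ of

$$\|f-g\|^2+J(g).\tag{1}$$

Norms and inner products without subscripts are those of $L_2(I)$.

Chambolle, DeVore, Lee, and Lucier [6] showed that (1) is solved by wavelet shrinkage when $J$ is a multiple of a wavelet norm of $B^1_1(L_1(I))$. They came to this space because it is close to $BV(I)$, the choice of Rudin, Osher, and Fatemi [20]. Their error bound has order $\varepsilon^{2\alpha/(\alpha+1)}$, up to a logarithm, for an image of Besov smoothness $\alpha$, and an edge forces $\alpha<1$. For smooth edges, much better is possible: the optimal rate for piecewise $C^2$ images with $C^2$ edges is $\varepsilon^{4/3}$, up to logarithms [17], [4].

Total variation has a property that wavelet shrinkage lacks. It obeys the *comparison principle*

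$$f\le f'\quad\Longrightarrow\quad T(f)\le T(f').\tag{2}$$

We call any method satisfying (2) *order-preserving*. This is the usual safeguard against ringing, and it is a basic axiom of scale-space theory [1]. It holds for median and morphological filters, monotone diffusion schemes, submodular penalties, and posterior means of ferromagnetic Markov random fields. Is there a better $J$ for edges than total variation, if (2) is to be kept?

Our first and main aim is to bound from below the error of all such methods at once. Let $V_m$ be the space of functions constant on each of the $2^m\times2^m$ pixels of $I$, and let $P$ be the orthogonal projection onto it. As in [6], we observe pixel averages of an intensity field $F$,

$$f=PF+\xi,$$

where the pixel values of $\xi$ are independent $N(0,\sigma_0^2)$ variables. We put

$$\varepsilon:=\sigma_02^{-m},\qquad \operatorname{risk}(T,F):=E\|T(PF+\xi)-F\|^2.$$

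We call $T$ *variational* if it is almost everywhere the gradient of a locally Lipschitz function. This includes minimizers of (1) for arbitrary $J$, and all posterior means. Let $\mathcal D$ be the images of discs with two gray values, and let $\mathcal S$ be the "soft" discs with a monotone Lipschitz radial profile. Both classes are specified in Section 2.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for every $m$, every $0<\varepsilon\le1$, and every order-preserving Borel map $T:V_m\to V_m$.*

*(a) If $T$ is variational, then $\sup_{F\in\mathcal D}\operatorname{risk}(T,F)\ge c\varepsilon^{8/7}$.*

*(b) In all cases, $\sup_{F\in\mathcal D}\operatorname{risk}(T,F)\ge c\varepsilon^{4/3}$.*

*(c) In all cases, $\sup_{F\in\mathcal S}\operatorname{risk}(T,F)\ge c\varepsilon^{8/7}$.*

In particular, no order-preserving variational method reaches the optimal exponent for piecewise $C^2$ images.

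Our second aim is to show that each bound is exact. In the classes $\mathcal D^*$ and $\mathcal S^*$, circles are replaced by arbitrary simple closed $C^2$ curves with a tubular neighborhood of half-width $2r_0$.

**Theorem 2.** *Fix $0<r_0\le1/16$. There is a constant $C=C(r_0)$ such that the following hold for every $m$ and every $0<\varepsilon\le1$.*

*(a) Total variation minimization applied to block averages, with a parameter and block size chosen from $\varepsilon$ and $r_0$, has risk at most $C(\varepsilon^{8/7}+2^{-m})$ on $\mathcal D^*$. This method is order-preserving and minimizes (1) for a convex $J$.*

*(b) An explicit order-preserving max–min filter has risk at most $C(\varepsilon^{4/3}+2^{-m})$ on $\mathcal D^*$.*

*(c) With another block size, the method of (a) has risk at most $C(\varepsilon^{8/7}+4^{-m})$ on $\mathcal S^*$.*

Our third aim is to separate the effects of the two hypotheses. When the sampling terms are negligible, the best worst-case risks are as follows. The first row gives upper bounds, and the other entries are exact up to constants.

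| Methods allowed | Sharp discs $\mathcal D$ | Soft discs $\mathcal S$ |
|---|---|---|
| Variational | $O(\varepsilon^2\log(2/\varepsilon))$ | $O(\varepsilon^{4/3})$ |
| Order-preserving | $\varepsilon^{4/3}$ | $\varepsilon^{8/7}$ |
| Order-preserving and variational | $\varepsilon^{8/7}$ | $\varepsilon^{8/7}$ |

The column for soft discs applies in the setting of [6], where $\sigma_0$ is fixed and the number of pixels $M$ grows. There the comparison principle slows the rate from $M^{-2/3}$ to $M^{-4/7}$. The column for sharp discs concerns the white-noise regime, in which the pixel size is small compared with the stated rate.

The map $T$ may depend on $m$ and $\varepsilon$ in any way. If a parameter is selected from the data, however, our hypotheses must hold for the whole procedure.

Theorem 1 is a statistical counterpart of the order barrier for monotone difference schemes, due to Godunov [12] and Harten, Hyman, and Lax [14]. Earlier lower bounds for restricted denoising methods treat, for example, linear smoothers [21] or median filters [2]. Celentano and Montanari [5] found barriers of another kind for convex penalties in regression. We know of no earlier bound that covers all order-preserving methods.

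For total variation itself, the general risk bound has order $\varepsilon$ up to logarithms [15], and faster rates are known for axis-parallel rectangles [9], [24]. The anisotropic scaling in Section 6 also governs curves in a white-noise potential [18], [19].

The reason for the exponent $8/7$ is as follows. A method with risk $\rho$ must locate an edge to within about $\rho$. To keep its variance below $\rho$, it must average along the edge over a length $\ell\gtrsim\varepsilon^2/\rho$. By (2), the averaging weights are nonnegative, so on a curved edge they act as a surface tension of size $\ell^2/\rho$. If the method has a potential, this tension must reappear as a bias in the contrast, and that bias is at most $\sqrt\rho$. Thus $\varepsilon^4/\rho^3\lesssim\sqrt\rho$.

Section 2 describes the images and methods. Sections 3 and 4 derive the identity that makes this reasoning rigorous, and Section 5 proves Theorem 1. Sections 6 and 7 give the upper bounds. An estimate obtained by Haar shrinkage is deferred to the Appendix.

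## 2. Images and Restoration Methods

The test images have the form

$$F(x)=H(|x-z|),\qquad z\in Z:=[15/32,17/32]^2,$$

where $H$ is nonincreasing with values in $[0,1]$. In $\mathcal D$, the profile $H$ is constant except for at most one jump, located in $[1/8,1/4]$. In $\mathcal S$, it is 1-Lipschitz and constant on each side of $[1/8,1/4]$. Both classes contain the constant images $0$ and $1$.

For the larger classes, let $\Gamma$ be a simple closed $C^2$ curve with arclength parametrization $\gamma$, unit normal $\mathbf n$, and curvature at most $1/(2r_0)$ in absolute value. We require the normal coordinates

$$(s,t)\mapsto\gamma(s)+t\,\mathbf n(s),\qquad |t|<2r_0,\tag{3}$$

to be one-to-one with image in $I$. The signed distance $d$ to $\Gamma$ equals $t$ there, and the length of $\Gamma$ is bounded above and below in terms of $r_0$.

The images are $F=H(d)$, with $H$ monotone and valued in $[0,1]$. In $\mathcal D^*$, the profile is constant on each side of $0$. In $\mathcal S^*$, it is 1-Lipschitz and constant on each side of $[-r_0,r_0]$. For $r_0=1/16$ we have $\mathcal D\subset\mathcal D^*$ and $\mathcal S\subset\mathcal S^*$.

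We next check that the usual methods satisfy our hypotheses. Let $J:V_m\to(-\infty,\infty]$ be arbitrary, and suppose that for each $f$ the image $T(f)$ minimizes (1) with a finite value. Then

$$U(f):=\max_g\{\langle f,g\rangle-\tfrac12\|g\|^2-\tfrac12J(g)\}$$

is finite and convex, and $T(f)\in\partial U(f)$. Hence $T=\nabla U$ almost everywhere. Likewise (compare [13]), the posterior mean under a prior $\Pi$ is the gradient of

$$\varepsilon^2\log\int\exp\big(\varepsilon^{-2}(\langle f,g\rangle-\tfrac12\|g\|^2)\big)\,d\Pi(g).$$

Suppose that minimizers are unique and $J$ is submodular, meaning that

$$J(g\wedge g')+J(g\vee g')\le J(g)+J(g').$$

For $f\le f'$ we have

$$\|f-g\wedge g'\|^2+\|f'-g\vee g'\|^2\le\|f-g\|^2+\|f'-g'\|^2.$$

Adding these inequalities with $g=T(f)$ and $g'=T(f')$ shows that $g\wedge g'$ is also a minimizer for $f$. This proves (2); see [22]. The argument covers total variation and every sum of convex functions of differences of two pixel values. Posterior means obey (2) when the prior has a density $e^{-J}$ with $J$ submodular [16].

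## 3. The Mean Response of an Order-Preserving Method

In Sections 3–5, $T$ is order-preserving, and $c$ and $C$ denote positive absolute constants. We may assume that the risk is finite at the constant images $0$ and $1$.

If $F^-\le F\le F^+$, then for every realization of the noise the restoration of $F$ lies between those of $F^-$ and $F^+$. Therefore

$$\operatorname{risk}(T,F)\le3\big(\operatorname{risk}(T,F^-)+\operatorname{risk}(T,F^+)+\|F^+-F^-\|^2\big).\tag{4}$$

Although $T$ may be discontinuous, its mean is smooth. Define the mean and the bias by

$$\bar T(F):=E\,T(PF+\xi),\qquad b(F):=F-\bar T(F).$$

**Lemma 1.** *On images with $0<\inf F\le\sup F<1$, the map $\bar T$ is a smooth function of $PF$. Its derivative at $F$ is an integral operator $R$ with kernel $R(x,x')\ge0$, and*

$$\|b(F)\|^2+\varepsilon^2\|R\|_{L_2(I\times I)}^2\le\operatorname{risk}(T,F).\tag{5}$$

*If $T$ is variational, then $b=\nabla\Phi$ for a smooth functional $\Phi$ on these images.*

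*Proof.* By (4), $E\|T(f+\xi)\|^2$ is bounded on the cube $0\le f\le1$ in $V_m$. Up to a smooth factor, the Gaussian convolution defining $\bar T$ is a Laplace transform that converges absolutely on this cube. It can therefore be differentiated under the integral in the interior.

In the orthonormal pixel basis, the coordinates $\xi_j$ are independent $N(0,\varepsilon^2)$ variables, and the derivative has entries

$$R_{ij}=\varepsilon^{-2}E[T_i(PF+\xi)\,\xi_j].$$

They are nonnegative because $\bar T$ preserves order. Bessel's inequality for the orthonormal variables $\xi_j/\varepsilon$ gives the Cramér–Rao bound $\varepsilon^2\sum_jR_{ij}^2\le\operatorname{Var}T_i$. Summing over $i$ and adding the squared bias proves (5).

If $T$ is variational, then $\partial_jT_i=\partial_iT_j$ as distributions. Test this identity against the Gaussian density times a cutoff, and remove the cutoff by dominated convergence. We obtain $R_{ij}=R_{ji}$. Since the open cube is convex, $\bar T(F)=\nabla\bar U(PF)$ for a smooth function $\bar U$. Take $\Phi(F)=\frac12\|F\|^2-\bar U(PF)$. ∎

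## 4. An Identity on the Space of Circles

Let $G$ be a smooth nondecreasing function satisfying

$$\tfrac14\le G\le\tfrac34,\qquad \operatorname{supp}G'\subset[-\tfrac1{16},\tfrac1{32}],\qquad |tG'(t)|\le1.\tag{6}$$

For $z\in Z$ and $r\in[5/32,6/32]$, put

$$F(x):=G(r-|x-z|),\qquad k(x):=G'(r-|x-z|),\qquad \nu(x):=\frac{x-z}{|x-z|}.$$

The function $k$ is nonnegative and is supported where $1/8\le|x-z|\le1/4$. With $R$ and $b$ evaluated at $F$, define

$$\mathcal E(z,r):=\frac12\iint R(x,x')\,k(x)k(x')\,|\nu(x)-\nu(x')|^2\,dx\,dx'.$$

This quantity measures how far the method averages along the edge. Fix a smooth probability density $\omega(z,r)$ compactly supported inside the parameter box.

**Lemma 2.** *We have*

$$\int\mathcal E\,\omega\le C\sup_{z,r}\|b(F)\|\,(1+\|k\|).\tag{7}$$

*If $T$ is variational and $F_\theta:=\frac14+\theta(F-\frac14)$, then*

$$\int\mathcal E\,\omega\le C\sup_{z,r}\ \sup_{0\le\theta\le1}\|b(F_\theta)\|.\tag{8}$$

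*Proof.* Direct differentiation gives

$$\partial_{z_j}F=k\nu_j,\qquad \partial_rF=k,\qquad (\Delta_z-\partial_r^2)F=-\frac{k}{|x-z|}.$$

Set $X_j:=\langle b,\partial_{z_j}F\rangle$ for $j=1,2$, and $X_0:=\langle b,\partial_rF\rangle$. Every parameter derivative satisfies $\partial b=\partial F-R\,\partial F$, so

$$\sum_{j=1}^2\partial_{z_j}X_j-\partial_rX_0
=\sum_{j=1}^2\langle k\nu_j-R(k\nu_j),k\nu_j\rangle-\langle k-Rk,k\rangle-\Big\langle b,\frac{k}{|x-z|}\Big\rangle.$$

The terms $\sum_j\|k\nu_j\|^2$ and $\|k\|^2$ cancel. The terms containing $R$ add up to $\mathcal E$, because $1-\nu(x)\cdot\nu(x')=\frac12|\nu(x)-\nu(x')|^2$. Hence

$$\mathcal E=\sum_{j=1}^2\partial_{z_j}X_j-\partial_rX_0+\frac{X_0}{r}+\langle b,e\rangle,
\qquad e:=k\,\frac{r-|x-z|}{r\,|x-z|}.\tag{9}$$

By (6), $|e|\le64$. Multiply (9) by $\omega$ and integrate by parts once. Since $|X_j|\le\|b\|\|k\|$ for $j=0,1,2$, this proves (7).

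In the variational case, $X_1,X_2,X_0$ are the partial derivatives of

$$\Psi(z,r):=\Phi(F)-\Phi(\tfrac14)=\int_0^1\langle b(F_\theta),F-\tfrac14\rangle\,d\theta.$$

Thus (9) is a wave equation,

$$\mathcal E=\Big(\Delta_z-\partial_r^2+\frac1r\,\partial_r\Big)\Psi+\langle b,e\rangle.\tag{10}$$

Now all derivatives can be moved onto $\omega$. Since $|\Psi|\le\sup_\theta\|b(F_\theta)\|$, we obtain (8). ∎

For an edge of fixed contrast and width $w$, the norm $\|k\|$ has order $w^{-1/2}$. Its absence from (8) accounts for the difference between parts (a) and (b) of Theorem 1.

## 5. Lower Bounds for Noise Removal

We apply Lemma 2 to staircases. Fix a smooth function $h$ with $0\le h'\le1$ such that $h=0$ on $(-\infty,-1]$, $h=1$ on $[1,\infty)$, and $h(t)=(1+t)/2$ for $|t|\le1/2$. A staircase with $n$ steps of height $a$ and width $w\le1/64$ is

$$G(t)=\frac14+a\sum_{i=1}^nh\Big(\frac{t+r_i+u_i}{w}\Big),\qquad r_i:=3(i-1)w,\quad |u_i|\le \frac w4.$$

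We use two choices:

$$\text{sharp: } n=1,\ a=\tfrac12;\qquad\qquad \text{soft: } n=\lceil1/(96w)\rceil,\ a=w.$$

Both satisfy (6). The shifts $u=(u_i)$ will be random, and $E_u$ denotes the average over them.

Write $k=\sum_ik_i$, where $k_i=\partial_{u_i}F\ge0$. The functions $k_i$ are radial about $z$, have disjoint supports, and satisfy $\|k_i\|^2\le\pi a^2/w$.

**Lemma 3.** *Fix $(z,r)$. Suppose that $\operatorname{risk}(T,F)\le\rho'$ for all $u$, and that*

$$E_u\sum_i\langle k_i,Rk_i\rangle\ge\frac{na^2}{80w}.\tag{11}$$

*Then*

$$E_u\,\mathcal E(z,r)\ge c\,\frac{n^3a^2\varepsilon^4}{w\,\rho'^2}.\tag{12}$$

*Proof.* For $\ell>0$, let $N_\ell$ be the set of pairs $(x,x')$ with $|\nu(x)-\nu(x')|\le\ell$. Two independent uniform points on the unit circle are within distance $\ell$ with probability at most $\ell/2$. Since $k_i$ is radial,

$$\iint_{N_\ell}k_i(x)^2k_i(x')^2\,dx\,dx'\le\frac\ell2\|k_i\|^4.$$

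The disjoint supports, the Cauchy–Schwarz inequality, and (5) give

$$\iint_{N_\ell}R(x,x')\sum_ik_i(x)k_i(x')\,dx\,dx'
\le\frac{\sqrt{\rho'}}{\varepsilon}\sqrt{\frac{n\ell}{2}}\ \frac{\pi a^2}{w}.$$

Choose $\ell=cn\varepsilon^2/\rho'$ so that the right side equals $na^2/(160w)$. By (11), the corresponding integral outside $N_\ell$ is at least $na^2/(160w)$ on average. The integrand of $\mathcal E$ is nonnegative, so

$$E_u\mathcal E\ge\frac{\ell^2}{2}\cdot\frac{na^2}{160w}.$$

This is (12). ∎

Condition (11) says that the restored image follows each step when that step is moved. To verify it, introduce the annuli

$$A_i:=\big\{x:\ \big||x-z|-r-r_i\big|<w/8\big\}.$$

They do not depend on $u$, and $w/5\le|A_i|\le w$. On $A_i$ we have $k_i=a/(2w)$. Since $Rk_i\ge0$,

$$\langle k_i,Rk_i\rangle\ge\frac a{2w}\langle\chi_{A_i},Rk_i\rangle
=\frac a{2w}\,\partial_{u_i}\langle\chi_{A_i},\bar T(F)\rangle.\tag{13}$$

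*Proof of Theorem 1(a) and (b).* Let $\rho>0$ be a finite upper bound for the risk on $\mathcal D$. Use the sharp staircase with $w=C_0\rho$, where $C_0$ is a large absolute constant. If $w>1/64$, then $\rho\ge c$ and there is nothing to prove.

Each $F_\theta$ lies between two images in $\mathcal D$ with radii $r+u\pm w$ and gray values $\frac14$ and $\frac14+\frac\theta2$. Their squared distance is at most $w$. By (4),

$$\operatorname{risk}(T,F_\theta)\le\rho':=6\rho+3w\le C\rho.\tag{14}$$

Let $u$ be uniform on $[-w/4,w/4]$. Writing $B(z,t)$ for a disc, we have at the two endpoints

$$F\big|_{u=w/4}\ \ge\ \tfrac14+\tfrac9{16}a\,\chi_{B(z,r+w/8)},$$

$$F\big|_{u=-w/4}\ \le\ \tfrac14+\tfrac7{16}a+\tfrac9{16}a\,\chi_{B(z,r-w/8)}.$$

Both right sides belong to $\mathcal D$, so their biases have norm at most $\sqrt\rho$. On $A_1$, the first exceeds the second by $a/8$. Because $\bar T$ preserves order,

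$$\Big[\langle\chi_{A_1},\bar T(F)\rangle\Big]_{u=-w/4}^{u=w/4}
\ge\frac a8|A_1|-2\sqrt{|A_1|\rho}\ge\frac a{16}|A_1|,$$

provided $C_0$ is large enough. Averaging (13) over $u$ now gives (11).

By Lemma 3 and (14), $E_u\mathcal E\ge c\varepsilon^4/\rho^3$ for every $(z,r)$. Also, (5) and (14) give $\|b(F_\theta)\|\le C\sqrt\rho$, while $1+\|k\|\le C/\sqrt\rho$. Averaging (7) over $u$ yields

$$\varepsilon^4/\rho^3\le C,$$

which proves (b). If $T$ is variational, (8) yields instead

$$\varepsilon^4/\rho^3\le C\sqrt\rho,$$

which proves (a). ∎

*Proof of Theorem 1(c).* Let $\rho>0$ be a finite upper bound for the risk on $\mathcal S$. Use the soft staircase with $w=C_0\sqrt\rho$. Again we may assume $w\le1/64$. Now $0\le G'\le1$, so $F\in\mathcal S$, and we can take $\rho'=\rho$.

Let the $u_i$ be independent, each with density $(4/w)\cos^2(2\pi u_i/w)$ on $[-w/4,w/4]$. This density vanishes at the endpoints and has Fisher information $16\pi^2/w^2$. Integration by parts and the Cauchy–Schwarz inequality, as in the van Trees inequality [11], give

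$$\sum_i\big|E_u\,\partial_{u_i}\langle\chi_{A_i},b\rangle\big|
\le\frac{4\pi}{w}\sum_i\big(|A_i|\,E_u\|b\|_{L_2(A_i)}^2\big)^{1/2}
\le4\pi\sqrt{\frac{n\rho}{w}}.$$

Since $nw\ge1/96$ and $a=w$, this is at most $na/20$ when $C_0$ is large. On the other hand,

$$\sum_i\partial_{u_i}\langle\chi_{A_i},F\rangle=\frac a{2w}\sum_i|A_i|\ge\frac{na}{10}.$$

As $\bar T(F)=F-b$, inequality (13) implies (11).

Lemma 3 gives $E_u\mathcal E\ge c\varepsilon^4/(w^2\rho^2)\ge c\varepsilon^4/\rho^3$. This time $\|k\|\le1$, so (7) alone gives $\varepsilon^4/\rho^3\le C\sqrt\rho$. ∎

The proof of (a) uses discs of all contrasts, through the path $F_\theta$. It makes no assertion about methods that are told the two gray values in advance.

## 6. Noise Removal with Total Variation

From here on, constants may depend on $r_0$. Put $\mu:=\varepsilon^{4/7}$, and set

$$\eta:=\mu^2\ \text{ for }\mathcal D^*,\qquad \eta:=\mu\ \text{ for }\mathcal S^*.$$

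Let $Q$ be the projection onto $V_{m'}$, where $m'\le m$ is the largest integer with $2^{-m'}\ge\eta$. Let $S_\lambda(f)$ be the minimizer over $BV(I)$ of $\|f-g\|^2+2\lambda|g|_{BV}$, with isotropic total variation. Our method is

$$T(f):=Q\,S_\lambda(Qf),\qquad \lambda=A\mu,\tag{15}$$

where $A=A(r_0)$ is chosen below.

Both $Q$ and $S_\lambda$ preserve order, so $T$ does too. By Pythagoras' theorem, $T(f)$ minimizes (1) for the convex penalty

$$J(g)=\inf\{\|\tilde g-g\|^2+2\lambda|\tilde g|_{BV}:\ Q\tilde g=g\}.$$

We now prove Theorem 2(a) and (c). Put $\zeta:=Q\xi$, $g:=S_\lambda(F+\zeta)$, and $v:=g-F$. Since $Q$ and $S_\lambda$ are nonexpansive in $L_2(I)$,

$$\|T(PF+\xi)-F\|\le\|v\|+2\|F-QF\|.$$

The quantity $\|F-QF\|^2$ is at most $C(\mu^2+2^{-m})$ on $\mathcal D^*$ and at most $C(\mu^2+4^{-m})$ on $\mathcal S^*$. It remains to prove $E\|v\|^2\le C\mu^2$.

The optimality condition for $g$ gives

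$$\|v\|^2+\lambda\big(|g|_{BV}-|F|_{BV}\big)\le\langle\zeta,v\rangle.\tag{16}$$

We estimate the middle term with a calibrating vector field, as in the source-condition arguments of [3] and [7]. Choose the sign of $d$ so that $H$ is nondecreasing. For $\mathcal D^*$, take

$$\beta(t):=\Big(1-\frac{|t|}{r_0}-\mu\big[(1+|t|/\mu^2)^{1/3}-1\big]\Big)_+.$$

For $\mathcal S^*$, take $\beta=1$ on $[-r_0,r_0]$, decreasing linearly to zero at $\pm5r_0/4$ and vanishing beyond. In both cases $\int|\beta'|^2\le C$.

The field $q:=\beta(d)\nabla d$ is Lipschitz and compactly supported inside $I$. It satisfies

$$|q|\le1,\qquad \|\operatorname{div}q\|\le C,\qquad \int q\cdot DF=|F|_{BV}\le C.$$

Consequently

$$\Theta:=\int(|Dg|-q\cdot Dg)=|g|_{BV}-|F|_{BV}+\langle\operatorname{div}q,v\rangle,\tag{17}$$

and (16) implies

$$\|v\|^2+\lambda\Theta\le\langle\zeta,v\rangle+C\lambda\|v\|.\tag{18}$$

The nonnegative quantity $\Theta$ controls variation along the edge more strongly than variation across it. To express this, let $\Omega:=\{|d|<3r_0/2\}$, and let $D_\tau$ denote the derivative tangent to the level curves of $d$. Define

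$$\delta:=\mu+1-\beta(d),\qquad N(v):=\int_I\delta\,|Dv|+\int_\Omega\sqrt\delta\,|D_\tau v|.$$

For a unit vector $e$ with tangential component $e_\tau$, we have $1-q\cdot e\ge\max(1-\beta,e_\tau^2/2)$. Therefore

$$\delta+\sqrt\delta\,|e_\tau|\le\tfrac32\delta+\tfrac12e_\tau^2\le\tfrac32\mu+\tfrac52(1-q\cd e).$$

Outside $\Omega$, the same inequality holds without the tangential term. Integrating against $|Dg|$ gives $N(g)\le\frac32\mu|g|_{BV}+\frac52\Theta$. Also $N(F)=\mu|F|_{BV}$. Using (17) to bound $|g|_{BV}$, and recalling that $\mu\le1$, we obtain

$$N(v)\le4\Theta+C\mu(1+\|v\|).\tag{19}$$

The noise term is estimated on boxes. A *box* of length $\ell$ and width $w$ is either a subset of $\Omega$ that is an $\ell\times w$ rectangle in the coordinates (3), or an axis-parallel square in $I$ of side $\ell=w$. For a square, $D_\tau$ means the horizontal derivative. The next lemma is proved in the Appendix.

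**Lemma 4.** *Let $B$ be a box, let $B'\subset B$ be measurable, and put $L(w):=(1+\log_+(w/\eta))^{3/2}$. There is a random variable $W_B\ge0$ with $EW_B^2\le C\varepsilon^2$ such that, for all $v\in BV(I)$,*

$$\Big|\int_{B'}\zeta v\Big|\le W_B\|v\|_{L_2(B)}
+C\varepsilon L(w)\Big[\sqrt{\tfrac w\ell}\,|Dv|(B)+\sqrt{\tfrac\ell w}\,|D_\tau v|(B)\Big].\tag{20}$$

Divide $\Omega$ along level curves of $d$ into layers of widths $w_j$, with associated numbers $\delta_j$, as follows.

- For $\mathcal S^*$, use $\lceil1/\mu\rceil$ equal layers, and set $\delta_j=\mu$.
- For $\mathcal D^*$, use a central layer of width comparable to $\mu^2$ and dyadic layers $w_j<\pm d<2w_j$ on its two sides. Set $\delta_j=w_j+\mu(w_j/\mu^2)^{1/3}$.

In either case, $\delta\ge c\delta_j$ on layer $j$, and $\sqrt{\delta_j}\ge cw_j$. Cut that layer into $\lceil\sqrt{\delta_j}/w_j\rceil$ boxes of equal length $\ell_j$. Then $w_j/\ell_j$ is comparable to $\sqrt{\delta_j}$. The bracket in (20) is thus at most $C\delta_j^{-3/4}$ times the contribution of the box to $N(v)$.

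Since $\varepsilon=\mu^{7/4}$, both choices satisfy

$$\varepsilon L(w_j)\,\delta_j^{-3/4}\le C\mu,\qquad \sum_j\frac{\sqrt{\delta_j}}{w_j}\le C\mu^{-3/2}.\tag{21}$$

For $\mathcal S^*$ this is immediate. For $\mathcal D^*$, the first bound follows from $L(w_j)\le C(w_j/\mu^2)^{1/4}$, and the second from summing geometric series.

To cover the rest of $I$, tile it by equal squares of a fixed side at most $r_0/8$. Retain those that meet $I\setminus\Omega$, and apply Lemma 4 with $B'=B\setminus\Omega$. There are at most $C$ such squares. On each of them, $\delta\ge1$ and $\varepsilon L(w)\le C\mu$.

Almost every point lies in at most two boxes, and by (21) there are at most $C\mu^{-3/2}$ boxes. Summing (20) gives

$$\langle\zeta,v\rangle\le W\|v\|+C_1\mu N(v),\qquad
EW^2\le C\varepsilon^2\mu^{-3/2}=C\mu^2,\tag{22}$$

where $W^2=2\sum_BW_B^2$ and $C_1$ does not depend on $A$.

Take $A=4C_1$. When (19) and (22) are inserted into (18), the terms containing $\Theta$ cancel, leaving

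$$\|v\|^2\le(W+C\mu)\|v\|+C\mu^2.$$

Thus $E\|v\|^2\le C\mu^2=C\varepsilon^{8/7}$. ∎

## 7. Noise Removal with Only One of the Two Principles

We first give up the variational principle and prove Theorem 2(b). Extend the data periodically, and define

$$Mf(x):=\sup_{B\ni x}\ \inf_{B'\ni x}\ \frac1{|B\cap B'|}\int_{B\cap B'}f.\tag{23}$$

Here $B$ and $B'$ range over open discs of radius $r_0$ with rational centers. Let $T(f)$ be obtained by clipping $Mf$ to $[0,1]$ and applying $P$. Each operation preserves order. The form of (23) is borrowed from the max–min formulas of isotonic regression [10]; related formulas for total variation appear in [8].

Let $F\in\mathcal D^*$, and let $D(x)$ be the distance from $x$ to the periodized edge. Suppose that $D(x)\ge8\cdot2^{-m}$, and put $\Delta:=\min(D(x),r_0)/4$.

There is an admissible disc $B_0\supset B(x,\Delta)$ at distance at least $D(x)/4$ from the edge. Indeed, if $D(x)\ge3r_0/2$, center it at $x$. Otherwise, center it on the normal ray through $x$, at distance $r_0+D(x)/2$ from $\Gamma$. In both cases there is room to move the center to a rational point.

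On $B_0$ we have $PF=F(x)$. Taking $B=B_0$ in (23) gives a lower bound for $Mf(x)$, and taking $B'=B_0$ gives an upper bound. Hence

$$|Mf(x)-F(x)|\le\sup_{B\ni x}\frac1{|B\cap B_0|}\Big|\int_{B\cap B_0}\xi\Big|.\tag{24}$$

Define the thickness of the lens $B\cap B_0$ as $2r_0$ minus the distance between the centers. A lens of thickness $t$ has area at least $ct^{3/2}$, has diameter at most $C\sqrt t$, and lies within distance $t$ of $\partial B_0$. Every lens in (24) therefore has thickness at least $\Delta$. Moreover, those with thickness in $[t,2t]$ all contain $x$, so they lie in one set of area at most $Ct^{3/2}$.

We use two standard facts [23, Sections 2.2 and 2.6].

- Subsets of a set $A$ forming a class of bounded Vapnik–Chervonenkis dimension have covering number at most $C\tau^{-C}$ at radius $\tau|A|^{1/2}$, $0<\tau\le1$, in the $L_2$ distance between characteristic functions.
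- The $L_2$ norm of the supremum of the absolute value of a centered Gaussian process is at most a constant times the sum of its maximal standard deviation and Dudley's entropy integral.

Discs have Vapnik–Chervonenkis dimension three, and $\operatorname{Var}\int\xi\varphi\le\varepsilon^2\int\varphi^2$ for $\varphi$ supported in $B_0$. It follows that

$$E\sup\Big|\int_{B\cap B_0}\xi\Big|^2\le C\varepsilon^2t^{3/2},$$

where the supremum is over the lenses in (24) with thickness in $[t,2t]$. Divide by the square of the minimal area and sum over dyadic $t\ge\Delta$. This gives

$$E|Mf(x)-F(x)|^2\le C\varepsilon^2\Delta^{-3/2}.$$

After clipping, the error is also at most $1$ everywhere. Since $|\{D\le t\}|\le Ct$ and $\|F-PF\|^2\le C2^{-m}$,

$$\operatorname{risk}(T,F)\le C2^{-m}+C\int_0^1\min(1,\varepsilon^2t^{-3/2})\,dt
\le C(2^{-m}+\varepsilon^{4/3}).$$

This completes the proof of Theorem 2. ∎

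Finally, we give up the comparison principle. Let $\mathcal N$ be a finite set of images, and let $J$ be zero on $P\mathcal N$ and infinite elsewhere. Then (1) is least squares over a finite set, and the classical argument applies. For each $g\in P\mathcal N$, the minimizer $\hat g$ satisfies

$$\|\hat g-F\|^2\le\|g-F\|^2+2\langle\xi,\hat g-g\rangle.$$

The maximum of $\langle\xi,g'-g\rangle^2/\|g'-g\|^2$ over $g'\in P\mathcal N\setminus\{g\}$ has expectation at most $C\varepsilon^2\log(2|\mathcal N|)$. Therefore

$$E\|\hat g-F\|^2\le C\Big(\min_{g\in\mathcal N}\|g-F\|^2+\|F-PF\|^2+\varepsilon^2\log(2|\mathcal N|)\Big).$$

The five-parameter class $\mathcal D$ has an $\varepsilon$-net with at most $(2/\varepsilon)^C$ elements. The class $\mathcal S$ has a $\tau$-net of size at most $e^{C/\tau}$, obtained by quantizing the center and the Lipschitz profile. Taking $\tau=\varepsilon^{2/3}$, we obtain the respective risks

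$$C\big(\varepsilon^2\log(2/\varepsilon)+2^{-m}\big)\quad\text{and}\quad C\big(\varepsilon^{4/3}+4^{-m}\big).$$

These give the first row of the table in Section 1.

## Appendix

We prove Lemma 4. The argument carries two ingredients of [6], the embedding of $BV$ in $B^1_\infty(L_1)$ and the Gaussian tail estimate for shrinkage, over to a thin curved box.

Let $X:(0,\ell)\times(0,w)\to B$ be the coordinate map. Its Jacobian lies between $1/4$ and $7/4$, and its first partial derivative is tangential. For $\tilde v=v\circ X$, it follows that

$$\|\tilde v\|_{L_2}\le C\|v\|_{L_2(B)},\qquad
\int|D_1\tilde v|\le C|D_\tau v|(B),\qquad
\int|D_2\tilde v|\le C|Dv|(B).$$

Expand $\tilde v=\sum c_\psi\psi$ in the orthonormal Haar basis of the rectangle, counting the constant function in level $0$. At level $j\ge1$ there are $3\cdot4^j$ functions. Each has mean zero and height $2^j/\sqrt{\ell w}$ on a cell of size $2^{-j}\ell\times2^{-j}w$. The $L_1$ Poincaré inequality on these cells gives

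$$\sum_{\text{level }j}|c_\psi|
\le C\Big[\sqrt{\tfrac w\ell}\,|Dv|(B)+\sqrt{\tfrac\ell w}\,|D_\tau v|(B)\Big],\qquad j\ge1.\tag{25}$$

Put $\psi^*:=\chi_{B'}\,(\psi\circ X^{-1})$ and $\zeta_\psi:=\langle\zeta,\psi^*\rangle$. Then

$$\int_{B'}\zeta v=\sum_\psi\zeta_\psi c_\psi,$$

and $\zeta_\psi$ is a centered Gaussian variable with variance $\varepsilon^2\|Q\psi^*\|^2$. We claim that at level $j$ this variance is at most

$$\sigma_j^2:=C\varepsilon^2\min(1,2^{-j}w/\eta).\tag{26}$$

Let $\eta'=2^{-m'}\ge\eta$ be the side of the averaging blocks. A level curve of $d$ in $\Omega$ has length at most $C\eta'$ inside one block. To see this, thicken that part of the curve along the normals by $\min(\eta',r_0/4)$. By (3) the normal segments are disjoint, the Jacobian is at least $1/8$, and the resulting set lies in a square of side $3\eta'$. The same length bound is clear for the horizontal lines in a square box.

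The support of $\psi^*$ lies in a layer of width $2^{-j}w$. It therefore occupies at most the fraction $C2^{-j}w/\eta'$ of any block. Since $\|\psi^*\|_{L_1}\|\psi^*\|_{L_\infty}\le C$,

$$\|Q\psi^*\|^2\le\|\psi^*\|_{L_1}\|Q\psi^*\|_{L_\infty}\le C\min(1,2^{-j}w/\eta),$$

which proves the claim.

Choose the thresholds $t_j:=2\sqrt j\,\sigma_j$. By (26), $\sum_jt_j\le C\varepsilon L(w)$. A standard normal variable $Y$ satisfies $E(|Y|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Hence

$$W_0^2:=\sum_j\sum_{\text{level }j}(|\zeta_\psi|-t_j)_+^2$$

satisfies

$$EW_0^2\le C\varepsilon^2\sum_j4^je^{-2j}\le C\varepsilon^2.$$

No independence of the $\zeta_\psi$ is needed. Finally, by the Cauchy–Schwarz inequality,

$$\Big|\sum_\psi\zeta_\psi c_\psi\Big|\le W_0\|\tilde v\|_{L_2}+\sum_{j\ge1}t_j\sum_{\text{level }j}|c_\psi|.$$

Together with (25), this proves (20) with $W_B=CW_0$. ∎
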